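# MARSHALL'S LEMMA AND MINIMAX ESTIMATION ON THE WHOLE LINE FOR AGEING DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F_n$ be the empirical distribution function and $\|\cdot\|$ the supremum norm on the whole line. We give an explicit estimator $G_n$ with increasing failure rate (IFR) such that $\|G_n-F\|\le 1.102\|F_n-F\|+R_n$ for every sample and every IFR distribution $F$. Under sampling from $F$, the remainder $R_n$ is $O_p(n^{-1}\log^2n)$ uniformly in $F$. No IFR estimator achieves this with the constant $1.095$. For the larger class with increasing failure rate average (IFRA), an explicit IFRA estimator achieves the constant $1$. It is therefore asymptotically minimax over the entire IFRA class, for every nondecreasing, polynomially bounded function of the normalized supremum error. For the still larger class of new better than used distributions, with atoms allowed, the best constant is $2$. We also show that the IFR maximum likelihood estimator is not asymptotically minimax at any confidence level. Whether an IFR estimator can be exactly asymptotically minimax is not decided here.

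*Key words and phrases.* Asymptotically minimax estimator, increasing failure rate, increasing failure rate average, Marshall's lemma.

## 1. Introduction.

An estimator of a life distribution should share the ageing property assumed in the model, and it should not lose accuracy by doing so. For concave distribution functions both demands can be met. By the lemma of Marshall (1970), the least concave majorant of $F_n$ is at least as close as $F_n$ to every concave $F$. Kiefer and Wolfowitz (1976) showed that $F_n$ remains asymptotically minimax in this class, so the majorant is asymptotically minimax too.

Millar (1979) obtained the corresponding minimax bound for IFR distributions. Wang (1986) then studied the greatest convex minorant (GCM) of the empirical hazard function. She proved that it yields an asymptotically minimax estimator of $F$ on a bounded interval, within a subclass defined by bounds on the curvature of the hazard function. She left open the behavior on the whole line and pointed to the difficulty of obtaining uniformity in $F$. The general equivalence theorem of Durot and Lopuhaä (2014) also requires smoothness and a bounded interval.

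Some restriction is needed for that estimator. Let $C_n^*$ be the GCM taken over the whole line and $X_{(n)}$ the largest observation. Then $C_n^*(1)\le(\log n)/X_{(n)}$ whenever $X_{(n)}>1$. For standard exponential data, $X_{(n)}>1+\log n$ with probability bounded away from zero, and the error is then at least of order $1/\log n$.

For the IFRA class of Birnbaum, Esary, and Marshall (1966), maximum likelihood is inconsistent (Boyles, Marshall, and Proschan (1985)). Wang (1987) treated minorant estimators under restrictions on $F$. Rojo and Samaniego (1994) spliced a minorant to a majorant and obtained a Marshall inequality on the whole line, with a constant of at least $2$. The constant $2$ is available in any class, by minimizing the distance to $F_n$. Inequalities with constants of $2$ or more were also proved for convex and log-concave densities by Dümbgen, Rufibach, and Wellner (2007) and Kim, Guntuboyina, and Samworth (2018). Such a constant gives the right rate, but it allows the loss of three quarters of the sample.

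We ask how much of Marshall's lemma holds on the whole line, over an entire ageing class, when a remainder of smaller order than $n^{-1/2}$ is allowed. Writing NBU for new better than used, the answer for the nested classes IFR $\subset$ IFRA $\subset$ NBU is as follows.

| Class | Best constant |
|---|---|
| IFR | between $1.095$ and $1.102$ |
| IFRA | $1$ |
| NBU (atoms allowed) | $2$ |

Section 2 defines the estimators. Sections 3 and 4 prove the inequalities for the IFR and IFRA classes, and Section 5 gives the lower bounds. Section 6 contains the consequences for minimax estimation and the negative result for maximum likelihood. Section 7 is a summary, and the longer proofs are in Appendixes 1 to 4.

## 2. Construction of the estimators and some notation.

All distributions live on $[0,\infty)$. Write $S=1-F$ and $H=-\log S$, with values in $[0,\infty]$. Define $S_n$ and $H_n$ from $F_n$ in the same way.

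DEFINITION 1. $F$ is *IFR* if $H$ is convex on the real line. It is *IFRA* if $H(kx)\ge kH(x)$ for $k\ge1$ and $x\ge0$. It is *NBU* if $H(x+y)\ge H(x)+H(y)$ for $x,y\ge0$.

Put
$$d_n=\|F_n-F\|,\qquad h_n=\|S_n^{1/2}-S^{1/2}\|.$$
Note that $h_n^2\le d_n$. The letter $C$ denotes an absolute constant.

We work with quantiles on the exponential scale. Let
$$Q_n(y)=\inf\{x:H_n(x)>y\},\qquad y\ge0.$$
This is a bounded, nondecreasing, right continuous step function, and
$$S_n(Q_n(y))\le e^{-y}\le S_n(Q_n(y)-).\tag{2.1}$$
The distribution *generated* by a nondecreasing function $Q\ge0$ is the law of $Q(Y)$, where $Y$ is standard exponential. Its hazard function is $\sup\{y>0:Q(y)\le x\}$, with $\sup\emptyset=0$. It is therefore IFR if $Q$ is concave, and IFRA if $Q(y)/y$ is nonincreasing.

DEFINITION 2. Let $w=0.88$. A line $\ell$ of nonnegative slope is *admissible, with contact at* $r\ge0$, if
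$$\ell(r)=Q_n(r)\qquad\text{and}\qquad \ell\ge Q_n\ \text{ on }[0,r+w].$$
Let $\hat Q_n$ be the infimum of all admissible lines, and let $G_n$ be the distribution it generates.

The constant line $X_{(n)}$ is admissible. Thus $\hat Q_n$ is finite, nonnegative, nondecreasing and concave, and $G_n$ is IFR. The choice $w=\infty$ would give Wang's whole-line estimator. With $w=0.88$, a supporting line looks ahead only to the next $1-e^{-w}\approx59\%$ of the surviving items.

DEFINITION 3. Let $\tilde G_n$ be generated by
$$\tilde Q_n(y)=\begin{cases}\sup_{y\le t\le1}\,(y/t)Q_n(t),&0<y\le1,\\[2pt] \inf_{1\le t\le y}\,(y/t)Q_n(t),&y\ge1.\end{cases}$$

Clearly $\tilde Q_n(y)/y$ is nonincreasing. The two expressions equal $\sup_{0<t\le1}\min(1,y/t)Q_n(t)$ and $\inf_{t\ge1}\max(1,y/t)Q_n(t)$, so $\tilde Q_n$ is nondecreasing. Hence $\tilde G_n$ is IFRA. The idea of splicing is due to Rojo and Samaniego (1994), whose bound is smallest for a splice at the median. We splice at the sample quantile of order $1-e^{-1}$, and this choice produces the constant $1$.

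## 3. Marshall's inequality for IFR distributions.

The proof is deterministic and has four steps.

STEP 1. It suffices to control $F$ at the estimated quantiles.

LEMMA 1. *Let $G$ be generated by $Q$, and let $b\ge0$. Suppose that for all $y>0$,*
$$S(Q(y))\le e^{-y}+b\qquad\text{and}\qquad S(Q(y)-)\ge e^{-y}-b.$$
*Then $\|G-F\|\le b$.*

PROOF. Fix $x$ and write $1-G(x)=e^{-y_0}$. For $0<y<y_0$ we have $Q(y)\le x$, so $S(x)\le e^{-y}+b$. For $y>y_0$ we have $Q(y)>x$, so $S(x)\ge e^{-y}-b$. Let $y\to y_0$. If $y_0$ is $0$ or $\infty$, the missing inequality is trivial. □

STEP 2. We bound the error made by interpolating or extrapolating $Q_n$ linearly.

LEMMA 2. *Let $0\le r<t$, $k\ge0$ and $y=(1-k)r+kt$. Assume one of the following.*

(i) *$F$ is IFR, $x=(1-k)Q_n(r)+kQ_n(t)$, and $\Lambda=e^{-y}(|1-k|e^r+ke^t)$.*

(ii) *$F$ is IFRA, $r=0$, $x=kQ_n(t)$, and $\Lambda=ke^{t-y}$.*

*Then:*

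(a) *If $k\le1$ and $t-r\le1$, then $S(x-)\ge e^{-y}-\Lambda d_n-Ch_n^2$.*

(b) *If $k\ge1$ and $t-r\ge\frac12$, then $S(x)\le e^{-y}+\Lambda d_n+Ch_n^2$.*

PROOF. See Appendix 1.

Define
$$\kappa_0=\max_{k\ge0}\,e^{-kw}\big(|1-k|+ke^w\big).$$
Put $u=(e^w-1)/w$ and $v=(e^w+1)/w$. With $z=kw$, the function being maximized is $e^{-z}(1+uz)$ for $k\le1$ and $e^{-z}(vz-1)$ for $k\ge1$. The two maxima are
$$ue^{1/u-1}=1.1005\ldots\qquad\text{and}\qquad ve^{-1-1/v}=1.1016\ldots,$$
so $1<\kappa_0<1.102$.

STEP 3. The estimated quantiles are not too small.

PROPOSITION 1. *If $F$ is IFR, then $S(\hat Q_n(y))\le e^{-y}+\kappa_0d_n+Ch_n^2$ for all $y>0$.*

PROOF. By right continuity of $S$, it is enough to bound $S(\ell(y))$ for each admissible line $\ell$. Let $r$ be its contact point. If $y\le r+w$, then $\ell(y)\ge Q_n(y)$, and (2.1) gives $S(\ell(y))\le e^{-y}+d_n$. Otherwise $k=(y-r)/w>1$ and
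$$\ell(y)\ge(1-k)Q_n(r)+kQ_n(r+w).$$
Apply Lemma 2(b) with $t=r+w$, for which $\Lambda\le\kappa_0$. □

STEP 4. The estimated quantiles are not too large.

PROPOSITION 2. *If $F$ is IFR, then $S(\hat Q_n(y)-)\ge e^{-y}-\kappa_0d_n-Ch_n^2$ for all $y>0$.*

PROOF. Fix $y$. Let $R$ be the supremum of the values at $y$ of the chords of $Q_n$ over intervals $[r,t]\ni y$ with $0<t-r\le w$. Taking $r=y$ shows that $R\ge Q_n(y)$.

For each such chord, the coefficient in Lemma 2(a) is
$$\Lambda=(1-k)e^{-k(t-r)}+ke^{(1-k)(t-r)}.$$
This is nondecreasing in $t-r$, so $\Lambda\le\kappa_0$. By left continuity of $x\mapsto S(x-)$, the asserted bound holds for $S(R-)$. It remains to prove that $\hat Q_n(y)\le R$.

Let $J$ be the finite set consisting of $0$ and the jump points of $Q_n$ in $[0,y]$. Let $M$ be the set of slopes of admissible lines with contact in $J$. The set $M$ is closed. It contains all large numbers, because a steep line through $(0,Q_n(0))$ is admissible. Let $m=\min M$, with contact at $r_0\in J$. Then
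$$\hat Q_n(y)\le Q_n(r_0)+m(y-r_0).\tag{3.1}$$
If $m=0$, the right side is at most $Q_n(y)\le R$.

If $m>0$, take $0<m'<m$ and put $f(z)=Q_n(z)-m'z$. The maximum of $f$ on $[0,y]$ is attained at some $r\in J$. Since $m'\notin M$, there is $t\le r+w$ with $f(t)>f(r)$, and necessarily $t>y$. Both $f(r)$ and $f(t)$ are at least $f(r_0)$. The chord over $[r,t]$ therefore shows that
$$R\ge Q_n(r_0)+m'(y-r_0).$$
Let $m'\uparrow m$ and use (3.1). □

Lemma 1 and the two propositions give the first main result.

THEOREM 1. *For every $n$, every sample and every IFR distribution $F$,*
$$\|G_n-F\|\le1.102\,\|F_n-F\|+C\,\|S_n^{1/2}-S^{1/2}\|^2.$$

The distribution $F$ need not be the one that produced the sample. Since $h_n^2\le d_n$, it follows that
$$\|G_n-F_n\|\le C\inf\{\|F'-F_n\|:F'\text{ is IFR}\}.\tag{3.2}$$
Thus $G_n$ is asymptotically $n^{1/2}$ equivalent to $F_n$ whenever any IFR estimator is. In particular, it has the whole-line property that Wang (1986, Section 7) asked about for her own estimator, with no condition on the tail.

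COROLLARY 1. *If the observations are drawn independently from a continuous IFR distribution whose hazard function is strictly convex on the interior of its support, then $n^{1/2}\|G_n-F_n\|\to0$ in probability.*

PROOF. See Appendix 2.

## 4. Marshall's inequality with constant one for IFRA distributions.

THEOREM 2. *For every $n$, every sample and every IFRA distribution $F$,*
$$\|\tilde G_n-F\|\le\|F_n-F\|+C\,\|S_n^{1/2}-S^{1/2}\|^2.$$

PROOF. The function $ze^{-z}$ increases on $[0,1]$ and decreases afterwards. Hence, if $t$ lies between $y$ and $1$ and $k=y/t$, the coefficient in case (ii) of Lemma 2 satisfies
$$\Lambda=\frac{ye^{-y}}{te^{-t}}\le1.$$

Let $y\le1$. Since $\tilde Q_n(y)\ge Q_n(y)$, (2.1) gives $S(\tilde Q_n(y))\le e^{-y}+d_n$. Lemma 2(a) and left continuity give $S(\tilde Q_n(y)-)\ge e^{-y}-d_n-Ch_n^2$.

Let $y\ge1$. Since $\tilde Q_n(y)\le Q_n(y)$, (2.1) gives $S(\tilde Q_n(y)-)\ge e^{-y}-d_n$. Lemma 2(b) and right continuity give $S(\tilde Q_n(y))\le e^{-y}+d_n+Ch_n^2$.

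Lemma 1 completes the proof. □

REMARK. Theorems 1 and 2 use only that $F_n$ has finite support in $[0,\infty)$. They hold unchanged for dependent or weighted observations. They also hold with $F_n$ replaced by the Kaplan–Meier estimator, once its remaining mass is placed at the largest observation.

## 5. Lower bounds for the constants.

From now on the observations are independent with distribution $F$. We first check that the remainder is negligible.

LEMMA 3. *$\sup_FP_F\{h_n>n^{-1/2}\log n\}$ tends to zero faster than any power of $n$.*

PROOF. We may write $S_n(x)=V_n(S(x))$, where $V_n(p)$ is the proportion of a uniform sample that lies below $p$. Kullback–Leibler divergence dominates squared Hellinger distance, so the binomial bound of Hoeffding (1963, Theorem 1) gives
$$P\{|V_n(p)^{1/2}-p^{1/2}|>c\}\le2e^{-nc^2}.$$
Apply this at $p=(j/m)^2$, $1\le j\le m=\lceil n^{1/2}\rceil$, with $c=n^{-1/2}(\log n-1)$. By monotonicity, the deviation at any other $p$ is at most $1/m$ more than the largest deviation on this grid. For $n\ge3$ the probability in the lemma is therefore at most $2m\exp\{-(\log n-1)^2\}$. □

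DEFINITION 4. A constant $\kappa\ge0$ is *attainable* in a class $\mathscr F$ if there are estimators $T_n$ with values in $\mathscr F$ such that, for every $\delta>0$,
$$\sup_{F\in\mathscr F}P_F\{\|T_n-F\|>\kappa\|F_n-F\|+\delta n^{-1/2}\}\to0.$$

By Lemma 3, the constant $1.102$ is attainable in the IFR class and $1$ in the IFRA class. In the NBU class, an estimator within $1/n$ of minimizing the distance to $F_n$ attains $2$, by the triangle inequality.

THEOREM 3. *Every attainable constant is greater than $1.095$ in the IFR class, at least $1$ in the IFRA class, and at least $2$ in the NBU class.*

PROOF. See Appendix 3.

REMARK. The obstruction in the IFR class comes from three piecewise exponential distributions with one common change point. The obstruction in the NBU class uses discrete distributions.

## 6. Asymptotic minimaxity.

Let $B$ be a Brownian bridge. We use the following result of Millar (1979). If $l\ge0$ is bounded, continuous and nondecreasing, then
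$$\liminf_n\ \inf_{T_n}\ \sup_{F\text{ IFR}}E_F\,l(n^{1/2}\|T_n-F\|)\ge E\,l(\|B\|),\tag{6.1}$$
where the infimum is over all estimators. The law of $\|B\|$ is continuous, so approximation from below extends (6.1) to all nondecreasing $l\ge0$.

THEOREM 4. *Let $l\ge0$ be nondecreasing and bounded by a polynomial.*

(a) *The IFRA estimator $\tilde G_n$ is asymptotically minimax over the entire IFRA class:*
$$\lim_n\ \sup_{F\text{ IFRA}}E_F\,l(n^{1/2}\|\tilde G_n-F\|)=E\,l(\|B\|).$$
*The same holds with the supremum restricted to IFR distributions.*

(b) *The IFR estimator $G_n$ satisfies*
$$\limsup_n\ \sup_{F\text{ IFR}}E_F\,l(n^{1/2}\|G_n-F\|)\le E\,l(1.102\,\|B\|).$$

PROOF. We can realize $d_n\le D_n$, where $D_n$ is the Kolmogorov statistic of a uniform sample. Let $\kappa=1$ in (a) and $\kappa=1.102$ in (b). By Theorems 1 and 2, the risk is at most
$$E\,l(\kappa n^{1/2}D_n+Cn^{-1/2}\log^2n)+l(n^{1/2})\,P_F\{h_n>n^{-1/2}\log n\}.$$
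The second term tends to zero uniformly in $F$, by Lemma 3. The variable $n^{1/2}D_n$ converges in law to $\|B\|$ and has bounded moments of all orders (Dvoretzky, Kiefer, and Wolfowitz (1956)). Since $l$ has only countably many discontinuities, the first term tends to $E\,l(\kappa\|B\|)$. The lower bound in (a) is (6.1). □

In the concave class, the asymptotically minimax estimator of Kiefer and Wolfowitz is the maximum likelihood estimator. One might expect the IFR maximum likelihood estimator $\hat F_n$ of Grenander (1956) and Marshall and Proschan (1965) to remove the factor in Theorem 4(b). It does not.

THEOREM 5. *For every $c>0$ there is a continuous IFR distribution $F$, not depending on $n$, such that*
$$\liminf_nP_F\{n^{1/2}\|\hat F_n-F\|>c\}>P\{\|B\|>c\}.$$

PROOF. See Appendix 4.

## 7. Summary.

All statements below concern the supremum norm on the whole line.

1. If the estimate is required to be IFRA, nothing is lost asymptotically. The estimator $\tilde G_n$ is asymptotically minimax over the whole class, simultaneously for all the losses of Theorem 4.
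2. If the estimate is required to be IFR, the error of $G_n$ exceeds that of $F_n$ by at most $10.2\%$, apart from a negligible remainder. The two estimators are $n^{1/2}$ equivalent when $F$ is continuous and $H$ is strictly convex on the support.
3. In the sense of Definition 4, no IFR estimator reduces $10.2\%$ to $9.5\%$, and no NBU estimator improves on the factor $2$.
4. The IFR maximum likelihood estimator is not asymptotically minimax at any confidence level.
5. We have not proved that an IFR estimator can attain (6.1) exactly. Theorem 3 does not exclude this, but it shows that such a result cannot come from a samplewise comparison with $F_n$.

## APPENDIX 1

**Proof of Lemma 2.** Put $x_t=Q_n(t)$. Put $x_r=Q_n(r)$ in case (i) and $x_r=0$ in case (ii). For $s\in\{r,t\}$, let $s'$ be the point of $[H(x_s-),H(x_s)]$ nearest to $s$. In case (ii), $r'=r=0$. By (2.1),
$$|e^{-s'}-e^{-s}|\le d_n,\qquad |e^{-s'/2}-e^{-s/2}|\le h_n.\tag{A1.1}$$
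Let $\delta=h_ne^{t/2}$.

Suppose first that $\delta>1/24$, so that $e^{-t/2}<24h_n$. In (a) we have $e^{-y}\le e^{1-t}\le Ch_n^2$, and the claim is trivial. In (b) we have $x\ge x_t$, so $S(x)\le e^{-t'}\le(25h_n)^2$.

Now let $\delta\le1/24$. Then $r'$ and $t'$ are finite. Put $y'=(1-k)r'+kt'$. We claim that
$$H(x-)\le y'\ \text{ if }k\le1,\qquad H(x)\ge y'\ \text{ if }k\ge1.\tag{A1.2}$$
In case (ii) this is the IFRA property. In case (i), the first inequality follows from the convexity of $x\mapsto H(x-)$. For the second there are two possibilities.

- If $x_r<x_t$, then $H$ is continuous at $x_r$, because $H(x_t-)<\infty$. Convexity gives $H(x)\ge kH(x_t)-(k-1)r'\ge y'$.
- If $x_r=x_t=x$, then either $H(x)=\infty$, or $H$ is continuous at $x$ and $r'=t'=y'=H(x)$.

It remains to compare $e^{-y'}$ with $e^{-y}$. By (A1.1), $|e^{(s-s')/2}-1|\le\delta$, so $|s-s'|\le3\delta$. Also $|e^{s-s'}-1|\le e^sd_n$, and hence
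$$|s-s'|\le e^sd_n+C\delta^2.$$
Let $m=\max(1,k)$ and
$$L=y-y'=(1-k)(r-r')+k(t-t').$$
Then $|L|\le6m\delta\le m/4$ and $|L|\le e^y\Lambda d_n+Cm\delta^2$. Using $|e^L-1|\le|L|+L^2e^{|L|}$, we obtain
$$|e^{-y'}-e^{-y}|\le\Lambda d_n+Cm^2e^{m/4}\delta^2e^{-y}=\Lambda d_n+Ch_n^2\,m^2e^{m/4}e^{(1-k)(t-r)}.$$
In (a), $m=1$ and $(1-k)(t-r)\le1$. In (b), the factor multiplying $Ch_n^2$ is at most $k^2e^{1/2-k/4}$, which is bounded. Together with (A1.2), this proves the lemma. □

## APPENDIX 2

**Proof of Corollary 1.** Let $\gamma$ be the right derivative of $H$. Let $\psi$ be Lipschitz with compact support in $(0,\infty)$. For large $n$ the map $z\mapsto z(1+n^{-1/2}\psi(z))$ is increasing. Hence $\gamma\,(1+n^{-1/2}\psi(\gamma))$ is the failure rate of an IFR distribution $F_{n,\psi}$. Its hazard function differs from $H$ by at most $n^{-1/2}\|\psi\|H$. Taylor's formula then gives, uniformly in $x$,
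$$n^{1/2}(F_{n,\psi}-F)\to\mathcal L(\psi\circ\gamma),\qquad\text{where }\ \mathcal Lf(x)=S(x)\int_0^x\frac{f}{S}\,dF$$
and $\mathcal Lf(x)=0$ when $S(x)=0$.

The operator $\mathcal L$ is a contraction from $L^1(F)$ into the supremum norm. Its range contains $g\circ F$ for every smooth $g$ with compact support in $(0,1)$. Since $\gamma$ is positive and strictly increasing inside the support, the functions $\psi\circ\gamma$ are dense in $L^1(F)$. The closure of the set of functions $\mathcal L(\psi\circ\gamma)$ therefore contains $B\circ F$ almost surely.

Given $\varepsilon>0$, choose finitely many $\psi$ such that, with probability above $1-\varepsilon$, $B\circ F$ is at distance less than $\varepsilon$ from one of the functions $\mathcal L(\psi\circ\gamma)$. By Donsker's theorem, for large $n$,
$$P\{\min_\psi n^{1/2}\|F_n-F_{n,\psi}\|<2\varepsilon\}>1-\varepsilon.$$
Now apply (3.2). □

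## APPENDIX 3

**Proof of Theorem 3.** The argument combines contiguity with the familiar fact that pairwise intersecting balls in the supremum norm have a common point.

LEMMA 4. *Let $i$ range over a finite set, and let $F_{n,i}\in\mathscr F$. Suppose that:*

(1) *the product measures $F_0^n$ are contiguous to $F_{n,i}^n$;*

(2) *$n^{1/2}(F_{n,i}-F_0)\to y_i=g_i\circ F_0$ uniformly, where $g_i$ is continuous on $[0,1]$ and vanishes at both ends;*

(3) *$\|g_i-g_j\|\le\rho_i+\rho_j$ for some numbers $\rho_i>0$.*

*If $\kappa$ is attainable in $\mathscr F$, then for each $\delta>0$ and all large $n$ there is $G\in\mathscr F$ with*
$$\|n^{1/2}(G-F_0)-y_i\|\le\kappa\rho_i+\delta\quad\text{for all }i.\tag{A3.1}$$

PROOF. Let $g(u)$ be the point nearest to $0$ of the nonempty interval
$$\big[\max_i(g_i(u)-\rho_i),\ \min_i(g_i(u)+\rho_i)\big].$$
Then $g$ is continuous and vanishes at both ends, so it lies in the support of $B$. Hence, for $\varepsilon>0$, the event $\|n^{1/2}(F_n-F_0)-g\circ F_0\|<\varepsilon$ has $F_0$-probability bounded away from zero for large $n$. On this event $n^{1/2}\|F_n-F_{n,i}\|\le\rho_i+2\varepsilon$ for all $i$, once $n$ is large.

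By attainability and contiguity, the inequalities
$$\|T_n-F_{n,i}\|\le\kappa\|F_n-F_{n,i}\|+\varepsilon n^{-1/2}$$
hold for all $i$ with $F_0$-probability tending to one. Take $G=T_n$ at a sample where both events occur, with $\varepsilon$ small. □

Below, $K$ is the hazard function of the distribution $G$ in (A3.1). Wherever $S_0>0$,
$$n^{1/2}(K-H_0)=n^{1/2}(G-F_0)/S_0+o(1).$$

(i) *The IFR class.* For $x\ge0$ let $H_0(x)=\max(x/2,\,x-1/2)$ and
$$H_{n,i}(x)=H_0(x)-n^{-1/2}e^{1/2}\{a_i\min(x,1)+b_i(x-1)_+\},$$
with the following constants.

| $i$ | $a_i$ | $b_i$ | $\rho_i$ |
|---|---|---|---|
| 1 | 1.165 | 1.165 | 0.165 |
| 2 | 0 | 0 | 1 |
| 3 | 0.47 | 3.656 | 0.53 |

For large $n$ these are IFR hazard functions. They are local alternatives in a two-parameter exponential family, so (1) holds. Condition (2) holds with
$$y_i(1+z)=-e^{-z}(a_i+b_iz)\quad(z\ge0),\qquad y_i(x)=-a_ixe^{(1-x)/2}\quad(0\le x\le1).$$
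Since $xe^{(1-x)/2}\le1$ on $[0,1]$, condition (3) reduces to three inequalities for $z\ge0$:
$$1.165(1+z)\le1.165e^z,\qquad0.47+3.656z\le1.53e^z,\qquad|0.695-2.491z|\le0.695e^z.$$
The first is clear. For the others use $\min_z(ce^z-bz)=b\{1-\log(b/c)\}$. This exceeds $0.471$ at $(b,c)=(3.656,1.53)$ and exceeds $-0.689$ at $(b,c)=(2.491,0.695)$.

The function $\Delta=e^{-1/2}n^{1/2}(K-H_0)$ is convex on $[1,2.25]$. Up to terms $O(\delta)+o(1)$, (A3.1) gives
$$\Delta(1)\le-1.165+0.165\kappa,\qquad\Delta(1.375)\ge-\kappa e^{0.375},\qquad\Delta(2.25)\le-5.04+0.53\kappa e^{1.25}.$$
Insert these in $\Delta(1.375)\le0.7\Delta(1)+0.3\Delta(2.25)$. Letting $n\to\infty$ and then $\delta\to0$, we find
$$\kappa\ge\frac{2.3275}{0.1155+e^{0.375}+0.159e^{1.25}}>\frac{2.3275}{2.1255}>1.095.$$

(ii) *The IFRA class.* Use only $i=1,2$ above, now with $\rho_1=\rho_2=\|y_1\|/2$. The triangle inequality and (A3.1) give $\kappa\ge1$.

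(iii) *The NBU class.* Fix $k$ and rationally independent numbers $t_1,\dots,t_k\in(1,1+1/k)$. For a vector $m$ of nonnegative integers put $x_m=\sum m_it_i$. These points are distinct, and $x_m<k+1$ exactly when $\sum m_i\le k$. For $c,\beta>0$ and $\theta\in[0,\infty)^k$ define
$$\varphi_\theta(m)=c\Big(x_m+\beta\sum m_i^2\Big)+\sum\theta_i1\{m_i\ge1\}.$$
Let $H_\theta(x)=\max\{\varphi_\theta(m):x_m\le x\}$ for $0\le x<k+1$, and $H_\theta(x)=\infty$ for $x\ge k+1$.

If all $\theta_i\le2c\beta$, then $\varphi_\theta$ is superadditive, and so is $H_\theta$. Fix $\beta$ so small that $\varphi_0(m)$ is strictly increasing in $x_m$ for $x_m<k+1$. For small $\theta$ we then have $H_\theta(x_m)=\varphi_\theta(m)$. These NBU distributions have a common finite support, with positive masses that are smooth in $\theta$.

Apply Lemma 4 to $\theta=0$ and to the $k$ vectors $\theta=2n^{-1/2}e_i$, where $e_i$ is the $i$th unit vector. The limits are $y_0=0$ and $y_i(x_m)=2S_0(x_m)1\{m_i\ge1\}$. Define the $g_i$ by linear interpolation. They take values in $[0,2]$, so we may take every $\rho_i=1$.

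Let $t=\sum t_i$ and $\sigma=S_0(t)$. We have $H_0(t)=\sum H_0(t_i)$ and $K(t)\ge\sum K(t_i)$. Use (A3.1) with index $i$ at $t_i$ and with index $0$ at $t$. In the limit this gives $k(2-\kappa/\sigma)\le\kappa/\sigma$, that is,
$$\kappa\ge\frac{2\sigma k}{k+1}.$$
Let $c\to0$, so that $\sigma\to1$, and then let $k\to\infty$. □

## APPENDIX 4

**Proof of Theorem 5.** Let $F$ have failure rate $\gamma(x)=1$ on $[0,a]$ and $\gamma(x)=2+x$ for $x>a$. Put $p=F(a)$. We show that every sufficiently small $p$ has the required property.

(i) *The limit of the estimator.* Let $\hat\gamma_n$ and $\hat H_n$ be the failure rate and hazard function of $\hat F_n$. On $[0,X_{(n)})$ put
$$\tau_n(x)=\int_0^xS_n,\qquad A_n(x)=\int_0^xS_n\gamma,\qquad\hat A_n(x)=\int_0^xS_n\hat\gamma_n.$$
In this part, convexity refers to the variable $\tau_n$. Thus $A_n$ is convex. The formula of Marshall and Proschan (1965) is equivalent to the statement that $\hat A_n$ is the GCM of $F_n$. The limit argument that follows is of the kind used for concave majorants by Beare and Fang (2017).

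The process $W_n=n^{1/2}(F_n-A_n)$ is a martingale with variance function $F$, so $\|W_n\|=O_p(1)$. It converges weakly, uniformly on compact sets, to $W\circ F$, where $W$ is a Brownian motion. Passing to subsequences and almost sure representations, we may assume that this convergence is almost sure, that $\|W_n\|$ is bounded and that $\|S_n-S\|\to0$. The function $V_n=n^{1/2}(\hat A_n-A_n)$ satisfies $-\|W_n\|\le V_n\le W_n$.

Let $V$ equal the GCM of $W|_{[0,p]}$ on $[0,p]$ and equal $W$ on $[p,1]$. We claim that $V_n(x_n)\to V(F(x))$ whenever $x_n\to x>0$ and $x\ne a$. Let $D_n\ge0$ be the height of $A_n$ above its tangent at $x_n$. Then $V_n(x_n)$ is the value at $x_n$ of the GCM of $W_n+n^{1/2}D_n$.

- If $x>a$, then $D_n$ is eventually bounded away from zero outside each neighborhood of $x$. Both $\inf(W_n+n^{1/2}D_n)$ and $W_n(x_n)$ tend to $W(F(x))$, and $V_n(x_n)$ lies between them.
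- If $x<a$, then $D_n=0$ and $\tau_n\to F$ on $[0,a]$, while $D_n\ge\tau_n-\tau_n(a)$ beyond $a$. Chords inside $[0,a]$ give the upper bound. Any line strictly below $W$ on $[0,p]$ eventually lies below $W_n+n^{1/2}D_n$ everywhere, which gives the lower bound.

This proves the claim. Integration by parts gives
$$n^{1/2}(\hat H_n-H)(x)=\frac{V_n(x)}{S_n(x)}-\int_{(0,x]}V_n\,d(1/S_n).$$
Hence, at points $x$ with $u=F(x)>p$, the finite dimensional laws of $n^{1/2}(\hat F_n-F)$ converge to those of
$$Z(u)=(1-u)\Big\{\int_0^p\frac{dV(v)}{1-v}+\int_p^u\frac{dW(v)}{1-v}\Big\}.$$
Replacing $V$ by $W$ in this formula gives a Brownian bridge $B(u)$.

(ii) *Comparison with the bridge.* On $[0,p]$ write $W(v)=vW(p)/p+p^{1/2}b(v/p)$, where $b$ is a standard bridge independent of $W(p)$. Let $\check b$ be the GCM of $b$. Then
$$\int_0^p\frac{dV}{1-v}=N+\zeta,\qquad\int_0^p\frac{dW}{1-v}=N+\zeta_0.$$
Here $N$ is centered normal with variance $O(p)$ and independent of $b$, and
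$$\zeta=-p^{3/2}\int_0^1\frac{\check b(v)\,dv}{(1-pv)^2},\qquad\zeta_0=-p^{3/2}\int_0^1\frac{b(v)\,dv}{(1-pv)^2}.$$
By convexity, $\check b\le0$ and $-\int_0^1\check b\ge\frac12\max(-b)$. Also $E\{\max(-b)\}^2=\frac12$ and $E(\int_0^1b)^2=\frac1{12}$. Therefore
$$E\zeta^2-E\zeta_0^2\ge p^3\Big(\frac18-\frac1{12}\Big)-O(p^4)=\frac{p^3}{24}-O(p^4).\tag{A4.1}$$

Let $\Psi_p(z)$ be the probability that $(1-u)\,|z+\int_p^udW/(1-v)|\le c$ for all $u\in[p,1)$. After a time change, this is the probability that a Brownian motion started at $z$ stays between the lines $\pm c\{(1-p)^{-1}+s\}$ for all $s\ge0$. The formula of Doob (1949) gives
$$\Psi_p(z)=\sum_{j=-\infty}^{\infty}(-1)^j\exp\Big\{2jcz-\frac{2j^2c^2}{1-p}\Big\},\qquad|z|\le c.$$
This function is even. Put $\Phi(c)=P\{\|B\|\le c\}=\Psi_0(0)$. Termwise differentiation gives $\Psi_0''(0)=-c\Phi'(c)$. The Jacobi product $\Phi(c)=\prod_{j\ge1}\tanh(jc^2)$ shows that $\Phi'(c)>0$.

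As $p\to0$, each of $|N|$, $|\zeta|$, $|\zeta_0|$ and $\sup_{u\le p}|B(u)|$ exceeds $c/4$ with probability $o(p^3)$. In particular,
$$E\Psi_p(N+\zeta_0)=P\{\sup_{u\ge p}|B(u)|\le c\}=\Phi(c)+o(p^3).$$
At a further cost of $o(p^3)$, we may multiply $\Psi_p$ by a smooth even function that equals one on $[-c/2,c/2]$ and has compact support in $(-c,c)$. Now expand about $N$. The linear terms vanish in expectation, by symmetry and independence, and the third order terms are $O(p^{9/2})$. Thus
$$E\Psi_p(N+\zeta)-E\Psi_p(N+\zeta_0)=-\tfrac12c\Phi'(c)\,(E\zeta^2-E\zeta_0^2)+o(p^3).$$
By part (i) and (A4.1),
$$\limsup_nP_F\{n^{1/2}\|\hat F_n-F\|\le c\}\le E\Psi_p(N+\zeta)\le\Phi(c)-\frac{c\Phi'(c)}{48}\,p^3+o(p^3).$$
The right side is smaller than $\Phi(c)$ for small $p$. □
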